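# A Short Proof of the Bregman Distance Bound for Statistical Inverse Problems on Non-Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Inverse learning seeks to recover an element of a Banach space from noisy random samples of its image under a linear operator. The main theorem of Joseph and Rajan is a probability bound for the Bregman error of Tikhonov regularization with a convex penalty. We prove this theorem, under the same assumptions, from one difference quotient and one application of Hoeffding's inequality. Under a mild further condition, a finite covering argument makes the constant in the approximation term independent of the regularization parameter. The original proof applies Hoeffding's inequality to a function of the sample, and we show by example that the explicit rate derived from that step is false in general. We recover this rate for the $l^1$ operator to which it was applied.

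**Keywords:** Inverse problem · Statistical learning · Bregman distance · Convex analysis · Regularization

## 1 Introduction

A linear inverse problem asks for the solution of $Au=g$ when $g$ is known only approximately. Tikhonov regularization stabilizes the problem by adding a penalty $\lambda\Omega$ to the data misfit. For a convex penalty on a Banach space, the error is commonly measured by a Bregman distance. For deterministic noise, Kindermann [11] proposed the Bregman distance based at the regularized solution. Hofmann, Kindermann and Mathé [8] bounded it through the defect of the Tikhonov functional.

In the statistical problem, $g$ is observed with noise at $m$ random points. Optimal rates in Hilbert spaces are given in [1]. Banach space penalties are studied in [2, 4], and the $l^1$ penalty in [13], under various structural assumptions. Joseph and Rajan [10, Theorem 1] state a bound for an arbitrary Banach space, a convex penalty and the $p$-th power loss. We know of no argument for it other than theirs.

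That argument computes the subdifferential of the risk, invokes the sum rule, compares the regularized solutions of two measures, and splits the Bregman distance into three terms. It then applies Hoeffding's inequality, in [10, (27)], to a function built from the regularized solution. This function depends on the sample, so the last step is not justified.

The proof below needs none of these steps. We bound the Bregman distance by the defect of the empirical Tikhonov functional, and then bound the defect by sample means of functions fixed in advance. One function suffices for the theorem of [10], which is Theorem 1 below. Finitely many functions give Theorem 2, in which the approximation term is $O(\lambda^\beta)$.

The theorem of [10] does not specify its constants, so we also examine what can be asked of them. Under its assumptions alone, the approximation term cannot in general tend to zero with $\lambda$. The particular constants extracted from the original proof in [10, (12)] are false in general, even under the assumptions of Theorem 2. So is the rate in [10, Corollary 3].

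The ingredients are classical. Lemma 4 is a form of the three-point inequality for proximal methods (cf. [3]), and its use follows the idea of [8]. The covering argument is that of Wald [16]. Lemma 6 is a version of a theorem of Ionescu Tulcea [9], combined with the Baire argument of [14, Theorem 2.9]. We prove all of these in the form needed.

Section 2 fixes the setting and the assumptions. Section 3 states the results, and Section 4 proves them. Section 5 contains the examples, on which the proofs do not depend.

## 2 Problem setting

Let $B_1$ be a real Banach space, $V$ a vector space of real functions on a metric space $X$, and $A:B_1\to V$ an injective linear operator. The sample $z=\{z_i\}_{i=1}^m$, $z_i=(x_i,y_i)$, is drawn independently from a Borel probability measure $\rho$ on $Z=X\times[-M,M]$, with marginal $\rho_X$. Fix $p>1$ and a continuous convex function $\Omega:B_1\to\mathbb R$. For $\lambda>0$ put

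$$
\mathcal E_\rho(u)=\int_Z|y-(Au)(x)|^p\,d\rho,\qquad 
\mathcal E_z(u)=\frac1m\sum_{i=1}^m|y_i-(Au)(x_i)|^p,
$$

$$
J_\rho=\mathcal E_\rho+\lambda\Omega,\qquad J_z=\mathcal E_z+\lambda\Omega .
$$

As in [10], $u_\rho$, $u_\rho^\lambda$ and $u_z^\lambda$ denote minimizers of $\mathcal E_\rho$, $J_\rho$ and $J_z$, whose existence is part of the setting. Any choice of $u_z^\lambda$ is allowed. We show that each event contains a measurable set of the stated probability, so no measurable selection is needed.

The data $A,\Omega,\rho,p$ are fixed. Accordingly, a constant *depends only on $\lambda$* if it is independent of $m$, $z$ and $\epsilon$.

### 2.1 Definitions and basic results

**Definition 1.** For $u,v\in B_1$ and $\xi\in B_1^*$, let

$$
D_\Omega^{\xi}(v,u)=\Omega(v)-\Omega(u)-\langle v-u,\xi\rangle .
$$

The *subdifferential* $\partial\Omega(u)$ is the set of $\xi$ for which this is nonnegative for all $v$. For such $\xi$, the quantity $D_\Omega^\xi(v,u)$ is the *Bregman distance*.

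A continuous convex function has a subgradient at every point. We fix $\tau\in\partial\Omega(u_\rho)$. If $\Omega$ is the norm, then $\xi\in\partial\Omega(u)$ if and only if $\|\xi\|\le1$ and $\langle u,\xi\rangle=\|u\|$.

### 2.2 Assumptions

The assumptions of [10] are as follows.

- **(A1)** The functionals $S_x(u)=(Au)(x)$ satisfy $|S_x(u)|\le k\|u\|$ for all $x\in X$, and each $Au$ is measurable.
- **(A2)** $\|u_\rho^\lambda-u_\rho\|\le c_\beta\lambda^\beta$, with constants $c_\beta,\beta>0$.
- **(B1)** $\Omega$ is proper and convex.
- **(B2)** $\Omega$ and all $S_x$ are lower semicontinuous in some topology $W$ on $B_1$.
- **(B3)** For $c>0$, the set $\mathcal M_c=\{u:\Omega(u)\le c\}$ is precompact in $W$.

The sets $\mathcal M_c$ are $W$-closed, hence $W$-compact. A lower semicontinuous real function is bounded below on a compact set, so $\Omega_*:=\inf\Omega$ is finite.

The next condition is not used in Theorem 1.

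- **(C)** Each $S_x$ is $W$-continuous. Moreover, either $W$ is metrizable on each $\mathcal M_c$, or $u_\rho$ is the only minimizer of $\mathcal E_\rho$.

**Remark.** If $W$ is a vector topology, the continuity follows from (B2), because $-S_x(u)=S_x(-u)$. Thus (C) is automatic when $W$ is a weak or weak\* topology and the target $u_\rho$ is uniquely defined. It also holds in the $l^1$ example of [10].

## 3 Main results

The first result is the main theorem of [10]. Here $S_x^*(t)=tS_x$ for $t\in\mathbb R$.

**Theorem 1.** *Assume (A1), (A2) and (B1)–(B3). Then*

$$
\xi_z:=\frac{p}{m\lambda}\sum_{i=1}^mS_{x_i}^*\Big(|y_i-(Au_z^\lambda)(x_i)|^{p-1}\operatorname{sgn}[y_i-(Au_z^\lambda)(x_i)]\Big)\tag{1}
$$

*belongs to $\partial\Omega(u_z^\lambda)$. There are positive constants $M_\lambda,R_\lambda,\omega_\lambda$, depending only on $\lambda$, such that for all $m\ge1$ and $\epsilon>0$,*

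$$
\operatorname*{Prob}_{z\in Z^m}\Big\{D_\Omega^{\xi_z}(u_\rho,u_z^\lambda)\le(M_\lambda+R_\lambda)c_\beta\lambda^\beta+\epsilon\Big\}\ge1-2\exp\Big\{-\frac{m\lambda^2\epsilon^2}{2p^2\omega_\lambda^2}\Big\}.\tag{2}
$$

The exponent in (2) is the one at the end of the proof in [10]. The statement there has $mp^2\epsilon^2/(2\lambda^2\omega_\lambda^2)$. That form follows by taking $p^2\omega_\lambda/\lambda^2$ as the constant.

The second result allows $M_\lambda$ and $R_\lambda$ to be prescribed, independently of $\lambda$.

**Theorem 2.** *Assume also (C), and let $M_\lambda,R_\lambda$ be any positive numbers with $M_\lambda+R_\lambda>\|\tau\|$. Then (2) holds with some $\omega_\lambda>0$ independent of $m$, $z$ and $\epsilon$.*

For $\Omega(u)=\|u\|$, any sum greater than $1$ is allowed. This includes the choice $M_\lambda=R_\lambda=2$ made in [10].

**Corollary 3.** *Let $\delta\in(0,1)$. With the constants of either theorem, we have with confidence $1-\delta$*

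$$
D_\Omega^{\xi_z}(u_\rho,u_z^\lambda)\le(M_\lambda+R_\lambda)c_\beta\lambda^\beta+\frac{p\,\omega_\lambda\sqrt{2\ln(2/\delta)}}{\lambda\sqrt m}.\tag{3}
$$

*Under (C), there is a sequence $\lambda_m\to0$ along which the left side tends to zero in probability.*

## 4 Proofs

We abbreviate $D_z(v)=D_\Omega^{\xi_z}(v,u_z^\lambda)$. The first lemma gives both the subgradient and the error estimate.

**Lemma 4.** *For every $v\in B_1$,*

$$
0\le\lambda D_z(v)\le J_z(v)-J_z(u_z^\lambda).\tag{4}
$$

*In particular, $\xi_z\in\partial\Omega(u_z^\lambda)$.*

*Proof.* By (A1), $\xi_z\in B_1^*$. Write $u=u_z^\lambda$, and for $0<t\le1$ let

$$
q(t)=\frac{\mathcal E_z(u+t(v-u))-\mathcal E_z(u)}{t}+\lambda\big(\Omega(v)-\Omega(u)\big).
$$

Convexity of $\Omega$ and minimality of $u$ give $tq(t)\ge J_z(u+t(v-u))-J_z(u)\ge0$. Convexity of $\mathcal E_z$ makes $q$ nondecreasing. Hence

$$
0\le q(0+)\le q(1)=J_z(v)-J_z(u).
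$$

The derivative of $|r|^p$ is $p|r|^{p-1}\operatorname{sgn}r$, so the difference quotient in $q$ tends to $-\lambda\langle v-u,\xi_z\rangle$. Therefore $q(0+)=\lambda D_z(v)$. ∎

**Lemma 5** (Hoeffding [7, Theorem 2]). *Let $h:Z\to\mathbb R$ be a fixed measurable function with values in an interval of length $L>0$. For $t>0$,*

$$
\operatorname{Prob}\Big\{\frac1m\sum_{i=1}^mh(z_i)>\int_Zh\,d\rho+t\Big\}\le e^{-2mt^2/L^2}.
$$

**Proof of Theorem 1.** Lemma 4 gives the first assertion. Since $J_z\ge\lambda\Omega_*$, it also gives

$$
D_z(u_\rho)\le\Omega(u_\rho)-\Omega_*+\mathcal E_z(u_\rho)/\lambda .
$$

Here $\mathcal E_z(u_\rho)$ is the sample mean of the fixed function $|y-(Au_\rho)(x)|^p$. Its values lie in $[0,L]$, where $L=(M+k\|u_\rho\|)^p$. By Lemma 5, with probability at least $1-e^{-2m\lambda^2\epsilon^2/L^2}$,

$$
D_z(u_\rho)\le b_\lambda+\epsilon,\qquad b_\lambda:=\Omega(u_\rho)-\Omega_*+\mathcal E_\rho(u_\rho)/\lambda .
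$$

Thus (2) holds with $\omega_\lambda=L/(2p)$ and any positive $M_\lambda,R_\lambda$ satisfying $(M_\lambda+R_\lambda)c_\beta\lambda^\beta\ge b_\lambda$. ∎

The term $b_\lambda$ need not tend to zero with $\lambda$. Example 1 will show that no proof can achieve this under the assumptions of Theorem 1. Under (C), we replace the global lower bound $\lambda\Omega_*$ by finitely many local ones. For this we need a metric, and the next lemma supplies one when $W$ does not.

**Lemma 6.** *Under (C), each nonempty $K=\mathcal M_c$ has a metric in which $K$ is compact, every $S_x$ is continuous, and $\Omega$ is lower semicontinuous.*

*Proof.* If $W$ is metrizable on $K$, there is nothing to prove. So let $u_\rho$ be unique. If $Aw=0$ almost everywhere, then $u_\rho+w$ also minimizes $\mathcal E_\rho$, and so $w=0$. Thus $A$ identifies $K$ with a subset of $L^2(\rho_X)$, and we use the $L^2$ metric.

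We first show that $H=A(K)$ is uniformly bounded. It is convex and compact for pointwise convergence, and it is covered by the closed sets $H_n=\{f\in H:\sup|f|\le n\}$. By Baire's theorem, some $H_n$ contains a relative neighbourhood of some $f_0\in H$. This neighbourhood can be taken to constrain only finitely many evaluations, each of which is bounded on $H$. Hence $(1-s)f_0+sH\subseteq H_n$ for some $s\in(0,1)$, and $\sup|f|\le2n/s$ for all $f\in H$.

Next, let $C\subseteq K$ be convex and $W$-closed. Suppose $u_n\in C$ and $Au_n\to g$ in $L^2$. A subsequence converges almost everywhere, and any $W$-cluster point $u\in C$ of that subsequence satisfies $Au=g$ almost everywhere. So $C$ is closed in $L^2$. Being convex, it is weakly closed.

Apply this to $K$, to $K\cap\{\Omega\le a\}$ and to $K\cap\{\pm S_x\le a\}$ for $a\in\mathbb R$. In the weak topology of $L^2$, it follows that $K$ is closed, $\Omega|_K$ is lower semicontinuous, and $S_x|_K$ is continuous. The same then holds in norm.

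Finally, every sequence in $K$ has a subsequence converging weakly to a point of $K$. This subsequence converges pointwise, and hence in $L^2$ by bounded convergence. So $K$ is compact. ∎

**Proof of Theorem 2.** Put

$$
F_u(x,y)=|y-(Au)(x)|^p+\lambda\Omega(u),\qquad \eta=(M_\lambda+R_\lambda-\|\tau\|)\,c_\beta\lambda^{\beta+1}>0 .
$$

Since $J_z(u_z^\lambda)\le J_z(0)$, every $u_z^\lambda$ lies in $K=\mathcal M_c$, where $c=|\Omega(0)|+M^p/\lambda$. Give $K$ the metric of Lemma 6. For an open ball $U$ of $K$ with centre $u$, set

$$
g_U(x,y)=\inf_{v\in U}|y-(Av)(x)|^p+\lambda\inf_{v\in U}\Omega(v).
$$

The first infimum may be taken over a countable dense subset of $U$, so $g_U$ is measurable. Also $\lambda\Omega_*\le g_U\le F_v$ for every $v\in U$, so $g_U$ is bounded.

As the radius decreases to zero, $g_U$ increases pointwise to $F_u$. By monotone convergence, each $u\in K$ is therefore the centre of a ball $U$ with

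$$
\int_Z g_U\,d\rho\ge J_\rho(u)-\eta\ge J_\rho(u_\rho^\lambda)-\eta .
$$

Cover $K$ by finitely many such balls $U_1,\dots,U_N$, and put $h_j=F_{u_\rho}-g_{U_j}$. These functions do not depend on $m$ or $z$. Since $u_z^\lambda$ lies in some $U_j$, inequality (4) gives

$$
\lambda D_z(u_\rho)\le\max_{j\le N}\frac1m\sum_{i=1}^mh_j(z_i).
$$

We have $\mathcal E_\rho(u_\rho)\le\mathcal E_\rho(u_\rho^\lambda)$ and $\Omega(u_\rho)-\Omega(u_\rho^\lambda)\le\langle u_\rho-u_\rho^\lambda,\tau\rangle$. Together with (A2), these yield

$$
\int_Zh_j\,d\rho\le J_\rho(u_\rho)-J_\rho(u_\rho^\lambda)+\eta\le\lambda(M_\lambda+R_\lambda)c_\beta\lambda^\beta .
$$

Choose $L>0$ so that each $h_j$ has values in an interval of length $L$, and put $t=2m\lambda^2\epsilon^2/L^2$. By Lemma 5 and the union bound, the event in (2) fails with probability at most $\min\{1,Ne^{-t}\}$. With $\theta=1/\log_2(2N)\in(0,1]$,

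$$
\min\{1,Ne^{-t}\}\le(Ne^{-t})^\theta\le2e^{-\theta t}.
$$

This is (2) with $\omega_\lambda=L\sqrt{\log_2(2N)}/(2p)$. ∎

**Remark.** In the proof in [10], $R_\lambda$ and $M_\lambda$ are upper bounds for $\|\tau-\zeta\|$ and $\|\zeta-\xi_z\|$, where $\zeta\in\partial\Omega(u_\rho^\lambda)$. Under (C), such constants can be used as well. By Definition 1 and (A2),

$$
D_z(u_\rho)-D_z(u_\rho^\lambda)\le\langle u_\rho-u_\rho^\lambda,\tau-\xi_z\rangle\le\|\tau-\xi_z\|\,c_\beta\lambda^\beta.\tag{5}
$$

The last proof, with $h_j=F_{u_\rho^\lambda}-g_{U_j}$ and any $\eta>0$, bounds $D_z(u_\rho^\lambda)$ by $\eta/\lambda+\epsilon$ with a probability of the same form. Hence (2) holds, with a suitable $\omega_\lambda$, whenever $R_\lambda\ge\|\tau-\zeta\|$ and $M_\lambda>\sup_{m,z}\|\zeta-\xi_z\|$.

**Proof of Corollary 3.** Choosing $\epsilon$ so that the right side of (2) equals $1-\delta$ gives (3). Under (C), take $M_\lambda+R_\lambda=\|\tau\|+1$. Then let $\lambda_m$ decrease through the values $1,\frac12,\frac13,\dots$ so slowly that $\omega_{\lambda_m}/(\lambda_m\sqrt m)\to0$. ∎

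## 5 Illustration

The first two examples limit what can be asked of the constants. They rest on the familiar fact that empirical minimization over a large class can fit the noise; see [6, 15] for convex problems and [5, Chapter 7] for slow rates.

In both examples $p=2$, $M=k=1$, $A=I$ and $\Omega(u)=\|u\|_\infty$. The space $B_1$ is $C[0,1]$ or $l^\infty$, and $\rho_X$ has full support. The label $y\in\{-1,1\}$ is independent of $x$ and equals $-1$ with probability $1/4$. Then

$$
\mathcal E_\rho(u)=\tfrac34+\|u-\tfrac12\|^2_{L^2(\rho_X)},
$$

so $u_\rho\equiv\frac12$ is the unique minimizer. Among functions of norm $t\le\frac12$, the constant $t$ has the least risk. Minimizing $(t-\frac12)^2+\lambda t$ gives $u_\rho^\lambda\equiv\frac12\max\{1-\lambda,0\}$. Thus (A1), (A2) and (B1) hold, with $\beta=1$ and $c_\beta=\frac12$. A minimizer $u_z^\lambda$ exists, because values at finitely many points extend to an element of $B_1$ with the same supremum norm.

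Let $s(z)$ be the fraction of indices $i$ for which $y_i=-1$ and $x_i$ occurs only once in the sample.

**Lemma 7.** *In this setting, $D_z(u_\rho)\ge s(z)$ for every $0<\lambda\le2$ and every minimizer $u_z^\lambda$.*

*Proof.* Write $u=u_z^\lambda$ and $t=\|u\|_\infty$. By (1), $\xi_z$ is the signed measure

$$
\xi_z=\frac2{m\lambda}\sum_{i=1}^m\big(y_i-u(x_i)\big)\delta_{x_i}.
$$

By Lemma 4, its total variation is at most $1$ and $\int u\,d\xi_z=t$. Hence

$$
D_z(u_\rho)=\tfrac12\big(1-\xi_z(X)\big)\ge\xi_z^-(X),
$$

where $\xi_z^-$ is the negative part of $\xi_z$.

We claim that $2(1-t)/\lambda\ge1$. This is clear if $t=0$. If $t>0$, the total variation equals $1$, and $u(x)=t\operatorname{sgn}\xi_z(\{x\})$ at every atom $x$. An atom sampled $n_x$ times therefore has absolute mass at most $2n_x(1-t)/(m\lambda)$. In particular $t<1$, and summing over the atoms proves the claim.

Each index counted by $s(z)$ now contributes $\frac{2}{m\lambda}(1+u(x_i))\ge\frac{2(1-t)}{m\lambda}\ge\frac1m$ to $\xi_z^-(X)$. ∎

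**Example 1 (the approximation term need not vanish).** Take $B_1=C[0,1]$ with $\rho_X$ uniform. Let $W$ be the topology generated by the sets $\{S_x>a\}$ and $\{\Omega>a\}$, so that (B2) holds. Every net in $\mathcal M_c$ has a subnet whose norms converge to some $r\le c$. Since $S_x(u)\ge-\|u\|_\infty$, this subnet $W$-converges to the constant function $-r$. So (B3) holds too.

The $x_i$ are almost surely distinct, so $s(z)\to\frac14$ in probability. Letting $m\to\infty$ in (2) and using Lemma 7, we see that any valid constants satisfy

$$
(M_\lambda+R_\lambda)c_\beta\lambda^\beta\ge\tfrac14\qquad(0<\lambda\le2).
$$

Thus Theorem 2 is false if (C) is omitted.

**Example 2 (there need not be a power rate).** Take $X=\mathbb N$ and $B_1=l^\infty$ with its weak\* topology. Then (B2), (B3) and (C) hold. Define $\rho_X$ by

$$
\rho_X\{x\ge n\}=1/\log_2(n+1),\qquad n\ge1 .
$$

The right side is convex in $n$, so the masses decrease and $\rho_X\{n\}\le1/n$. The probability that some value $n\ge m^3$ is sampled twice is therefore at most $\binom m2m^{-3}$, which tends to zero.

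The number of indices with $x_i\ge m^3$ and $y_i=-1$ is binomial, with mean asymptotic to $m/(12\log_2m)$. By Chebyshev's inequality and Lemma 7, with probability tending to one,

$$
D_z(u_\rho)\ge\frac1{13\log_2m}\qquad\text{for all }0<\lambda\le2 .
$$

For this problem, [10, (12) and Corollary 3] assert the rate $O(m^{-1/8})$ at $\lambda=m^{-1/8}$. Both assertions therefore fail. Moreover, if $M_\lambda+R_\lambda$ stays bounded here, then no valid $\omega_\lambda$ is bounded by a power of $1/\lambda$ as $\lambda\to0$, since (3) would then give a power rate.

**Example 3 (the explicit rate on $l^1$).** Let $B_1=l^1$, $\Omega(u)=\|u\|_1$ and $Au=\sum_j\alpha_ju_j\phi_j$, where the $\phi_j$ are measurable, $|\phi_j|\le1$ and $k:=\|\alpha\|_2<\infty$. The computations in [10] use such an operator, with $\alpha_j=1/j$. Assume the setting of Section 2 and (A2), and put

$$
T=\max\{k\|u_\rho\|_1,M\}+kM^p/\lambda .
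$$

Minimality gives $\|u_\rho^\lambda\|_1\le\min\{\|u_\rho\|_1,M^p/\lambda\}$ and $\|u_z^\lambda\|_1\le M^p/\lambda$.

Let $G(x,y)=p|r|^{p-1}\operatorname{sgn}(r)S_x$, where $r=y-(Au_\rho^\lambda)(x)$. This is a fixed $l^2$-valued function with $\|G\|_2\le pkT^{p-1}$. Denote its mean by $G_\rho$ and its sample mean by $G_z$. The proof of Lemma 4, with differentiation under the integral, gives $G_\rho\in\lambda\partial\Omega(u_\rho^\lambda)$. The gradient of $\mathcal E_z$ at $u_\rho^\lambda$ is $-G_z$. So (4) and convexity give

$$
\lambda D_z(u_\rho^\lambda)\le J_z(u_\rho^\lambda)-J_z(u_z^\lambda)\le\langle u_z^\lambda-u_\rho^\lambda,G_z-G_\rho\rangle\le\frac Tk\|G_z-G_\rho\|_2 .
$$

By [12, Theorem 3.5], the mean of $m$ independent centred vectors of norm at most $L$ in a separable Hilbert space has norm at most $L\sqrt{2\ln(2/\delta)/m}$ with confidence $1-\delta$. Take $L=2pkT^{p-1}$ and use (5). With confidence $1-\delta$,

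$$
D_z(u_\rho)\le2c_\beta\lambda^\beta+\frac{2p\sqrt{2\ln(2/\delta)}\;T^p}{\lambda\sqrt m}.
$$

This is [10, (12)] for our value of $k$, with $2$ in place of $4$. The choice $\lambda=m^{-1/(2(p+1+\beta))}$ gives the rate $m^{-\beta/(2(p+1+\beta))}$.

## 6 Conclusion and future work

The main theorem of [10] follows from inequality (4) and Hoeffding's inequality for one fixed function. Under (C), a finite cover gives an approximation term of order $\lambda^\beta$, and hence consistency.

A power rate in $m$ requires further information about the operator, such as the square summability in Example 3. It would be useful to characterize the operators and measures for which $\omega_\lambda$ in Theorem 2 can be taken to grow polynomially in $1/\lambda$. The separate results of [10] on uniformly convex spaces have not been considered here.

## References

[1] G. Blanchard and N. Mücke. Optimal rates for regularization of statistical inverse learning problems. *Found. Comput. Math.*, 18:971–1013, 2018.

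[2] T. A. Bubba, M. Burger, T. Helin and L. Ratti. Convex regularization in statistical inverse learning problems. arXiv:2102.09526.

[3] G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.*, 3:538–543, 1993.

[4] P. L. Combettes, S. Salzo and S. Villa. Regularized learning schemes in feature Banach spaces. arXiv:1410.6847.

[5] L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[6] V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. arXiv:1608.04414.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[8] B. Hofmann, S. Kindermann and P. Mathé. Penalty-based smoothness conditions in convex variational regularization. arXiv:1805.01320.

[9] A. Ionescu Tulcea. On measurability, pointwise convergence and compactness. *Bull. Amer. Math. Soc.*, 80:231–236, 1974.

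[10] D. K. Joseph and M. P. Rajan. Regularization of statistical inverse problems on non-reflexive Banach spaces. arXiv:2608.17533.

[11] S. Kindermann. Convex Tikhonov regularization in Banach spaces: new results on convergence rates. *J. Inverse Ill-Posed Probl.*, 24:341–350, 2016.

[12] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22:1679–1706, 1994.

[13] A. Rastogi, T. A. Bubba, T. Helin and L. Ratti. Statistical inverse learning and $\ell^1$-regularization. arXiv:2607.07468.

[14] W. Rudin. *Functional Analysis*. McGraw-Hill, second edition, 1991.

[15] S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Learnability, stability and uniform convergence. *J. Mach. Learn. Res.*, 11:2635–2670, 2010.

[16] A. Wald. Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.*, 20:595–601, 1949.
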